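\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}

\title{\LARGE \bf
A Short Proof of the Cascade Condition\\ for the Continuous Threshold Model
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Zhong and Leonard on cascades in the continuous threshold model (CTM) on a chain of three clusters. The theorem says when disparity in thresholds turns a supercritical pitchfork bifurcation into a subcritical one. In terms of the signals that the agents send, both end clusters are governed by one scalar function. We use the slope of this function to parametrize the bifurcation points. The cubic coefficient of the pitchfork is then a rational function, and the theorem follows from its value at one point and a count of degrees. As a supplement, we verify that up to the first transition the bifurcation is crossed transversally and in the expected direction.
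\end{abstract}

\section{Introduction}
\label{intro}

In a cascade, a behavior adopted by a few agents spreads rapidly through a network. The classical description is the linear threshold model (LTM), in which an agent switches on once a large enough fraction of its neighbors has done so.

The LTM goes back to Granovetter \cite{granovetter} and Schelling \cite{schelling}. Kempe et al.\ \cite{kempe} treated random thresholds, and Acemoglu et al.\ \cite{acemoglu} deterministic ones. Zhong and Leonard \cite{ZL} introduced the continuous threshold model (CTM), building on the consensus dynamics of Gray et al.\ \cite{gray}, where a pitchfork had been seen to change from supercritical to subcritical. More recently, Belaustegui et al.\ \cite{belaustegui} relaxed the LTM to piecewise smooth opinion dynamics, and Boudourides \cite{boudourides} and Avram \cite{avram} analyzed cusp bifurcations in other threshold networks.

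The main theorem of \cite{ZL} gives the condition for the pitchfork of the CTM on three clusters to become subcritical, which is what produces a cascade. The only proof we know of is the original one. It expands the three equilibrium equations to third order and inverts two of the series by undetermined coefficients. It then solves a quadratic for the bifurcation point, substitutes the root into the cubic coefficient, and estimates the resulting radical to keep a denominator away from zero.

We make two contributions. The first is a simpler proof. We work in the output variables of Hopfield \cite{hopfield}, in which the coupling is linear and both end clusters are solved for exactly by one inverse function. Its slope splits the quadratic into two linear equations, so there is no radical and nothing to estimate. The ideas of eliminating the end clusters and of comparing signs at the two ends of the bifurcation curve come from \cite{ZL}, but we use no result of that paper. The second contribution is to justify three points that are left implicit there: the scalar equation decides stability, its cubic coefficient changes sign at the chosen zero, and the bifurcation is crossed transversally.

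Sections \ref{model} and \ref{clusters} recall the model and the quantities that appear in the theorem. Section \ref{conditions} contains the proof, and Section \ref{example} works through an example.

\section{Continuous Threshold Model}
\label{model}

Take a graph on $N$ agents with adjacency matrix $(a_{ij})$ and degrees $d_i$. Agent $i$ has an activity level $x_i\in\mathbb{R}$ and a threshold $\mu_i$. In the form analyzed in \cite{ZL}, the CTM is
\begin{equation}
\label{ctm}
\dot x_i=-d_ix_i+u\sum_{j=1}^N a_{ij}S(x_j)+d_i(1-2\mu_i),
\end{equation}
with $S=\tanh$. The social sensitivity $u>0$ is raised slowly by feedback, and is treated as a bifurcation parameter.

\section{Networks with Three Clusters}
\label{clusters}

Clusters 1, 2 and 3 are complete graphs of sizes $n$, $n$ and $N-2n$, with thresholds $1/2-\epsilon$, $1/2+\epsilon$ and $1/2$. Cluster 3 is completely joined to the other two, and there are no other edges. We abbreviate
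\begin{align*}
k&=n-1, & p&=N-n-1=k+m,\\
m&=N-2n, & q&=N-1=2n+m-1.
\end{align*}
We assume $m\ge2$. This is implicit in \cite{ZL}, where the proof divides by $m-1$, and it is necessary (Remark \ref{rem}).

If agents $i$ and $j$ share a cluster, then $x_i-x_j$ has derivative $-d_i(x_i-x_j)-u(S(x_i)-S(x_j))$, so it decays exponentially (cf.\ \cite{gray}). The common states $\mathbf y=(y_1,y_2,y_3)$ of the clusters obey $\dot{\mathbf y}=F$, where
\begin{equation}
\label{reduced}
\begin{aligned}
F_1&=-py_1+kuS(y_1)+muS(y_3)+2p\epsilon,\\
F_2&=-py_2+kuS(y_2)+muS(y_3)-2p\epsilon,\\
F_3&=-qy_3+(m-1)uS(y_3)\\
&\qquad+nu\big(S(y_1)+S(y_2)\big).
\end{aligned}
\end{equation}
This system has the symmetry $\gamma\mathbf y=-(y_2,y_1,y_3)$. A symmetric state $\mathbf y^\star=(y,-y,0)$ is an equilibrium when
\begin{equation}
\label{eps}
\epsilon=\frac y2-\frac{ku}{2p}\tanh y .
\end{equation}
We allow any real $\epsilon$. Exchanging clusters 1 and 2 reverses the signs of $y$ and $\epsilon$, so we may take $y\ge0$. Write
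\[
t=\tanh y,\qquad C=\cosh^2y=1/(1-t^2).
\]

Asymmetric equilibria can branch from $\mathbf y^\star$ only if the Jacobian has a null vector of the form $(\xi,\xi,\eta)$, since a limit of normalized differences $\mathbf y-\gamma\mathbf y$ is such a vector. Taking the $2\times2$ determinant, this happens when
\begin{equation}
\label{critical}
(pC-ku)\big(q-(m-1)u\big)=2nmu^2 .
\end{equation}
As a quadratic in $u$, this has leading coefficient $k(m-1)-2nm<0$ and constant term $pqC>0$. It therefore has exactly one positive root $u(y)$. Let $\epsilon(y)$ be the corresponding value of (\ref{eps}). We call these points \emph{critical}.

The theorem is stated in terms of the function
\begin{equation}
\label{lambda3}
\lambda_3(y)=-\frac q3+\frac{np}{m}
\left(\frac{S'''(y)}{3c^4}-\frac{kS''(y)^2}{mc^5}\right),
\end{equation}
where $c=\big(kS'(y)-p/u(y)\big)/m$. This is \cite[Eqn.~(24)]{ZL} with its abbreviations written out. We show below that it is the cubic coefficient of the pitchfork. As in \cite{ZL}, the pitchfork is \emph{supercritical} (a \emph{contained response}) if its cubic coefficient is negative, and \emph{subcritical} (a \emph{cascade}) if it is positive.

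\section{Conditions for Cascade}
\label{conditions}

The proof rests on the quantity
\begin{equation}
\label{rho}
\rho=\frac{pC-ku}{mu}.
\end{equation}
Lemma \ref{lem} expresses the critical points in terms of $\rho$, and Proposition \ref{prop} does the same for the cubic coefficient.

\begin{lemma}
\label{lem}
The critical points are given by
\begin{equation}
\label{param}
u=\frac{q\rho}{2n+(m-1)\rho},\quad
C=\frac{u(k+m\rho)}{p},\quad \rho\ge1,
\end{equation}
and $y$ increases continuously from $0$ to $\infty$ as $\rho$ increases from $1$ to $\infty$.
\end{lemma}

\begin{proof}
The two formulas say that $q-(m-1)u=2nu/\rho$ and $pC-ku=mu\rho$. The second of these is (\ref{rho}), and their product is (\ref{critical}). Both $u$ and $C$ equal $1$ at $\rho=1$ and increase strictly, and $C\to\infty$. So each $y\ge0$ occurs exactly once.
\end{proof}

\begin{proposition}
\label{prop}
Near a critical point, the equilibria of (\ref{reduced}) correspond to the zeros of an odd function $g$ of $w=\tanh y_3$, analytic in $(w,u,\epsilon)$. They are stable where $g'<0$ and unstable where $g'>0$. The linear coefficient of $g$ is
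\begin{equation}
\label{lambda1}
\lambda_1=-q+(m-1)u+2nu/\rho .
\end{equation}
At the critical point $\lambda_1=0$, and the cubic coefficient is
\begin{equation}
\label{rational}
\lambda_3=-\frac q3+\frac{2npC^2}{3m\rho^4}
\left(2C-3+\frac{6k(C-1)}{m\rho}\right),
\end{equation}
which equals (\ref{lambda3}).
\end{proposition}

\begin{proof}
Put $z_i=\tanh y_i$ and
\[
f(z)=\frac{p\artanh z-kuz-2p\epsilon}{mu}.
\]
Then $F_1=mu\,(w-f(z_1))$ and $F_2=mu\,(w+f(-z_2))$. Since $f(t)=0$ and $f'(t)=\rho>0$, the function $f$ has an analytic local inverse $Z$ with $Z(0)=t$. Thus $F_1=F_2=0$ means $z_1=Z(w)$ and $z_2=-Z(-w)$, and $F_3$ becomes
\begin{align*}
g(w)={}&-q\artanh w+(m-1)uw\\
&+nu\big(Z(w)-Z(-w)\big).
\end{align*}
This is odd. Its linear coefficient is (\ref{lambda1}), which vanishes on (\ref{param}), and its cubic coefficient is $(-q+nuZ'''(0))/3$. We have
\[
f''(t)=\frac{2pC^2}{mu}\,t,\qquad f'''(t)=\frac{2pC^2}{mu}\,(4C-3).
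\]
The inverse function rule $Z'''=(3f''^2-f'f''')/f'^5$, with $t^2C=C-1$ and $pC/(mu)=\rho+k/m$, gives
\[
Z'''(0)=\frac{2pC^2}{mu\rho^4}
\Big(6(C-1)\Big(1+\frac{k}{m\rho}\Big)-4C+3\Big).
\]
This proves (\ref{rational}). Putting $c=-\rho/C$, $S''(y)^2=4(C-1)/C^3$ and $S'''(y)=(4C-6)/C^2$ in (\ref{lambda3}) gives the same expression.

For stability, note that $H=\mathrm{diag}(n,n,m)\,\partial F/\partial\mathbf z$ is symmetric. Its upper left $2\times2$ block is diagonal and negative because $f'>0$, and the Schur complement of this block is $mg'(w)$. The Jacobian of (\ref{reduced}) is $PHQ$ with $P$ and $Q$ positive diagonal, so it is similar to $(PQ)^{1/2}H(PQ)^{1/2}$. By the law of inertia, two of its eigenvalues are negative and the third has the sign of $g'(w)$.
\end{proof}

The usual picture of a pitchfork follows. At fixed $y$, (\ref{lambda1}) is strictly increasing in $u$, so $\lambda_1$ changes sign across the critical curve. If $\lambda_3\ne0$, the implicit function theorem solves $g(w)/w=0$ uniquely for $w^2\sim-\lambda_1/\lambda_3$, and at these roots $g'\sim2\lambda_3w^2$. For $\lambda_3<0$, two stable equilibria emerge from $\mathbf y^\star$ as it loses stability. For $\lambda_3>0$, two unstable equilibria merge into $\mathbf y^\star$, after which a fixed neighborhood holds no stable equilibrium. This is the jump called a cascade.

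We can now prove \cite[Theorem 1]{ZL}.

\begin{theorem}[Zhong and Leonard]
\label{thm}
Fix $N$ and $n$. If $\lambda_3(y_+^\star)>0$ for some $y_+^\star>0$, then $\lambda_3$ has zeros $y_0^\star\in(0,y_+^\star)$ and $y_1^\star\in(y_+^\star,\infty)$ such that the pitchfork changes from supercritical to subcritical at $\epsilon(y_0^\star)$ and $u(y_0^\star)$. Hence the network has a cascade. If there is no such $y_+^\star$, it has neither a transition nor a cascade.
\end{theorem}

\begin{proof}
By (\ref{param}) and (\ref{rational}), $\lambda_3$ is a rational function of $\rho$ with no pole in $[1,\infty)$. At $\rho=1$ we have $C=1$, so
\[
\lambda_3=-\frac q3-\frac{2np}{3m}<0 .
\]
As $\rho\to\infty$ we have $C=O(\rho)$, because $m\ge2$, so
\[
\lambda_3=-\frac q3+O(1/\rho).
\]
Thus a positive value of $\lambda_3$ has a zero on each side of it. Choose $y_0^\star=\inf\{y\ge0:\lambda_3(y)>0\}$. A nonzero rational function has finitely many zeros, so $\lambda_3$ is negative just before $y_0^\star$ and positive just after it. By Proposition \ref{prop}, this is the transition. If $\lambda_3$ is never positive, the same proposition shows that no critical point is subcritical.
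\end{proof}

This completes the proof of the theorem. In interpreting it, \cite{ZL} takes for granted that $\lambda_1$ becomes positive as $u$ increases at fixed $\epsilon$, and expects the subcritical side to be that of larger $\epsilon$. Neither is automatic, since $y$ moves with $u$. The following supplement confirms both.

\begin{proposition}
\label{cross}
At each critical point with $0\le y\le y_0^\star$, we have $d\lambda_1/du>0$ at fixed $\epsilon$, and $\epsilon'(y)>0$. Hence $\epsilon^\star=\epsilon(y_0^\star)>0$, and increasing $u$ through the pitchfork gives a contained response for $\epsilon$ just below $\epsilon^\star$ and a cascade for $\epsilon$ just above it.
\end{proposition}

\begin{proof}
Note that $p\le q\le2p$, and put
\[
\theta=\frac{2k(C-1)}{m\rho},\qquad R=\frac{\rho^2}{C},\qquad K=\frac{mq}{2np}.
\]
At fixed $\epsilon$, (\ref{eps}) gives $dt/du=kt/(mu\rho)$. So $dC/du=\theta C/u$ and $d\rho/du=pC(\theta-1)/(mu^2)$. At a critical point, (\ref{lambda1}) and (\ref{rational}) then yield
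\begin{align}
\frac{d\lambda_1}{du}&=\frac{q}{uKR}\,(1+KR-\theta),\label{slope}\\
\lambda_3&=\frac{q}{3KR^2}\,(2C-3+3\theta-KR^2).\label{short}
\end{align}
We need $\theta<1+KR$, and we know that $\lambda_3\le0$ on $[0,y_0^\star]$. If $R\le3$, then (\ref{short}) gives $3\theta<3+KR^2\le3+3KR$, as required.

Suppose $R>3$. By (\ref{param}), for every $\rho\ge1$,
\[
1\le\frac C\rho=\frac{1+m(\rho-1)/p}{1+(m-1)(\rho-1)/q}\le\frac{mq}{(m-1)p}.
\]
So our point has $\rho\ge R>3$, and therefore $\lambda_3\le0$ at the earlier point $\rho=2$. There $C\ge2$, $R\le2$ and $\theta\ge k/m$, so (\ref{short}) gives
\begin{equation}
\label{test}
1+3k/m\le4K\le4m/n .
\end{equation}
This forces $n\le m$. Hence $k\le m-1$ and $K\ge q/(2p)$, and at our original point
\[
\theta\le\frac{2kC}{m\rho}\le\frac{2q}{p}\le1+\frac{3q}{2p}<1+KR .
\]

Finally, regard (\ref{eps}) and (\ref{lambda1}) as functions of $(y,u)$, and let $J=\partial_y\epsilon\,\partial_u\lambda_1-\partial_u\epsilon\,\partial_y\lambda_1$. Both $\partial_y\epsilon=mu\rho/(2pC)$ and $\partial_u\lambda_1$ are positive. The derivative (\ref{slope}) equals $J/\partial_y\epsilon$, so $\epsilon'(y)=J/\partial_u\lambda_1>0$. The last assertion follows because $\epsilon(0)=0$ and both inequalities persist slightly beyond $y_0^\star$.
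\end{proof}

\begin{remark}
\label{rem}
Inequality (\ref{test}) fails when $n>m$, so in that case $\lambda_3>0$ at $\rho=2$. The hypothesis of Theorem \ref{thm} thus holds whenever $n>N/3$. The standing assumption $m\ge2$ cannot be dropped. For $m=1$, (\ref{param}) gives $C=\rho(k+\rho)/n$, so $\lambda_3\to+\infty$ by (\ref{rational}), and there is no zero $y_1^\star$ beyond a large $y_+^\star$.
\end{remark}

\section{An Example}
\label{example}

Consider the network with $N=11$ and $n=4$ that is simulated in \cite{ZL}. Here $k=m=3$, $p=6$ and $q=10$, so $u=5\rho/(4+\rho)$, $C=u(1+\rho)/2$, and
\[
3\lambda_3=-10+\frac{16C^2}{\rho^4}\Big(2C-3+\frac{6(C-1)}{\rho}\Big).
\]
At $\rho=1$ this equals $-26$. At $\rho=2$ we have $u=5/3$ and $C=5/2$, and it equals $245/8$. The existence of a cascade is therefore settled by exact arithmetic. Numerically, the transition lies at $\rho\approx1.19$, where $u\approx1.15$, $y_0^\star\approx0.49$ and $\epsilon^\star\approx0.114$. This agrees with the value $0.11$ reported in \cite{ZL}.

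\end{document}
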